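# Optimal Constants for Competitiveness in Learning from Expert Advice

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how much of the adversarial regret independent and identically distributed (IID) data can force, for every number of experts $N$ and every horizon $T$.

Consider a metric loss with two outcomes at distance 1. Theorem 4 of Spece [11] shows that IID data force regret
$$\frac{1}{16\log_2 3}\min\{T,\sqrt{T\log_2N}\}.$$
For convex losses of diameter 1, his Corollary 8 deduces that the adversarial value is at most $16\log_23\approx25.4$ times the IID value. He leaves open the optimal constant and the non-convex case.

Other work already lowers this ratio. For even $N$, an inequality of Chang [6] gives the lower bound with constant $1/\sqrt8$, and so a ratio of $1.67$ when $N\le2^T$. Under absolute loss, combining [4], [8] and the correlation gap [1] gives $e/(e-1)\approx1.58$.

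The results here replace the rate $\min\{T,\sqrt{T\log_2N}\}$ by
$$U(N,T):=\int_0^\infty\min\{1,N\,\mathbb P(X>s)\}\,ds,\qquad X\sim\mathrm{Bin}(T,\tfrac12)-\tfrac T2,$$
which bounds the adversarial value under absolute loss from above.

1. **Lower bound (Theorem 2).** Under every such metric loss, IID data force regret $\frac56U$, even if Learner is told their law. The only exception is $(N,T)=(8,3)$, where the fraction is $\frac{2033}{2450}$. Both fractions are optimal. Spece's bound follows with the optimal constant $1/\sqrt8$ for all $N$, odd or even.
2. **Absolute loss (Theorem 3).** Over all $(N,T)\ne(8,3)$, the optimal constant for competitiveness is exactly $6/5$. Over all $(N,T)$, with the law disclosed, it is exactly $2450/2033\approx1.2051$.
3. **Metric loss, convex or not (Theorem 4, Corollary 1).** On a totally bounded space of diameter 1, the adversarial and IID values differ by at most $\frac52\sqrt T$, whatever $N$ is. Their ratio is at most 2, and it tends to 1 as $\min\{N,T\}\to\infty$, uniformly over spaces.

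At $(8,3)$ with the law undisclosed, I only bound the value. With that game included, Spece's constant for absolute loss lies in $[6/5,\,2450/2033]$.

The next section defines the game. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 comments on computation, and Section 6 discusses related work.

## 2 Problem Setup: One Game, Three Values

Let $Z,Y$ be subsets of a space with metric $\mathrm d$, and let $N\ge2$. In each period $t=1,\dots,T$:

1. Nature reveals advice $x^t\in Z^N$.
2. Learner chooses a finitely supported distribution of $z\in Z$.
3. Nature reveals $y^t\in Y$, and Learner loses the mean of $\mathrm d(z,y^t)$.

If $Z$ and $\mathrm d(\cdot,y)$ are convex, Learner may predict its mean, so randomization is then unnecessary.

### 2.1 Objective

Expert $i$ loses $L_i:=\sum_t\mathrm d(x_i^t,y^t)$. Regret is Learner's total loss minus $\min_iL_i$.

**Definition 1 (Values).** $\mathrm{Adv}$ is the minimax regret over all sequences. $\mathrm{Iid}$ is the minimax expected regret when the $(x^t,y^t)$ are IID with countable support. $\mathrm{Dis}$ is the same value when the law is disclosed to Learner in advance.

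Thus $\mathrm{Dis}\le\mathrm{Iid}\le\mathrm{Adv}$, and a lower bound on $\mathrm{Dis}$ applies to the value in Theorem 4 of [11]. The following conditions fix the scale.

- (C1) There are $y_0,y_1\in Z\cap Y$ with $\mathrm d(y_0,y_1)=1$.
- (C2) $\mathrm d\le1$ on $Z\times Y$.
- (C3) $Z=Y=[0,1]$ and $\mathrm d(z,y)=|z-y|$.

### 2.2 Nature's Strategies

Let $W(N,T)$ be the maximum of $\mathbb E\max_i\sum_t\sigma_i^t$ over IID vectors $\sigma^t\in\{\pm\frac12\}^N$ with $\sigma^t\sim-\sigma^t$. It is non-decreasing in $N$.

**Proposition 1 (Two-Point Reduction).** Under (C1), $\mathrm{Dis}\ge W$.

*Proof.* In each period draw $\sigma$ and an independent fair sign $\varepsilon$. Expert $i$ advises $y_1$ if $\sigma_i>0$ and $y_0$ otherwise. The outcome is $y_1$ if $\varepsilon=1$ and $y_0$ otherwise. Expert $i$ loses $\frac12-\varepsilon\sigma_i$. By the triangle inequality, every prediction loses at least $\frac12$ in expectation. □

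## 3 Lower Bounds

### 3.1 Max of Paired Walks

Put $n:=N/2$ and $q(s):=\mathbb P(|X|>s)$. A *level* is a non-negative element of $\frac{T+1}2+\mathbb Z$. The symbol $\sum'$ denotes a sum over levels in which level 0, if present, has weight $\frac12$. Then $U=\sum'\min\{1,nq(s)\}$.

Group the experts into independent pairs with opposite signs, leaving one independent single if $N$ is odd. The maximum is then non-negative, so
$$W\ge J:={\sum}'\,[1-H(q(s))],\qquad H(q):=(1-q)^{\lfloor n\rfloor}(1-q/2)^{N-2\lfloor n\rfloor}.$$
For odd $N$, $H$ is the average of its values at $N\pm1$. Hence $H$ is convex in $q$ and in $N$. At $N=2$, $J=U$.

Assume $N\ge3$ through Lemma 3. Let $f(q):=\frac56\min\{1,nq\}-1+H(q)$, so that $\frac56U-J=\sum'f(q(s))$. Define
$$\psi:=f_+\ \text{on }[0,1/n],\qquad\psi:=f\ \text{on }[1/n,1],\qquad F(\rho):={\sum}'\psi(\rho^s).$$
The two pieces agree at $1/n$, because $H(1/n)\ge(1-1/n)^n>\frac16$. On the first interval $\psi$ is convex and non-decreasing. On the second it decreases.

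**Lemma 1 (Geometric Comparison).** Suppose $u$ is the largest level with $nq(u)\ge1$. Put $\rho:=\min\{q(u)^{1/u},n^{-1/(u+1)}\}$, or $\rho:=1/n$ if $u=0$. Then $\frac56U-J\le F(\rho)$.

*Proof.* First, $q(s)^{1/s}$ is non-increasing over positive levels. For odd $T$ this follows from $q(0)=1$ and the log-concavity of binomial tails. For even $T$ one also needs $q(\frac32)\le q(\frac12)^3$. With $p:=\mathbb P(X=0)$,
$$q(\tfrac12)=1-p,\qquad q(\tfrac32)=1-3p+\frac{4p}{T+2},$$
so the requirement is $p(3-p)\ge4/(T+2)$. It follows from $p\ge2/(T+2)$. That bound holds at $T=2$ and is preserved when $T$ grows by 2, since $p$ is multiplied by $\frac{T+1}{T+2}\ge\frac{T+2}{T+4}$.

Therefore $q(s)\ge\rho^s\ge1/n$ for $s\le u$, and $q(s)\le\rho^s\le1/n$ for $s>u$. In both cases $f(q(s))\le\psi(\rho^s)$. □

### 3.2 Approximation of Sums

**Lemma 2 (Fine Grids).** $F(n^{-1/b})\le0$ for all real $b\ge\frac52$. For odd $T$, this also holds at $b=2$.

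*Proof.* Take $G$ and $m_0$ from the row containing $N$ in the table below. Let $n_0$ be half the least $N$ in that row. The last three columns are explained in the course of the proof.

| $N$ | $G(m)$ | $m_0$ | $D\ge$ | $.017\ln^2n_0\le$ | $B\le$ |
|---|---|---|---|---|---|
| 3 | $(1-\frac{2m}3)(1-\frac m3)$ | 3/4 | .016 | .003 | .343 |
| 4 | $(1-m/2)^2$ | 2/3 | .033 | .009 | .343 |
| 5 | $(1-\frac{2m}5)^2(1-\frac m5)$ | .56 | .023 | .015 | .395 |
| 6 | $(1-m/3)^3$ | .56 | .037 | .021 | .380 |
| 7–8 | $(1-m/4)^4$ | 1/2 | .030 | .027 | .406 |
| 9–10 | $(1-m/5)^5$ | 1/2 | .049 | .039 | .394 |
| 11–14 | $(1-m/7)^7$ | 1/2 | .056 | .050 | .398 |
| 15–24 | $(1-m/12)^{12}$ | 1/2 | .079 | .070 | .397 |
| $\ge25$ | $e^{-m}$ | 1/2 | .123 | .109 | .398 |

By the AM–GM inequality, $H(m/n)\le G(m)$ on $[0,n]$. Let $\phi(m):=(\frac56m-1+G(m))_+$ for $m\le1$, and $\phi(m):=G(m)-\frac16$ for $1\le m\le n$. This function is unimodal with peak at 1, and $n_0^{1-s/b}$ lies between 1 and $n^{1-s/b}$. Hence
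$$\psi(n^{-s/b})\le\chi(hs),\qquad\chi(v):=\phi(n_0e^{-v}),\qquad h:=\frac{\ln n_0}b.\tag{A1}$$

*The integral.* Let $\Gamma:=\int_0^{n_0}(1-G(m))\,dm/m$. For $N=3,4,5,6$ it equals $\frac54,\frac32,\frac53,\frac{11}6$. For $G=(1-m/k)^k$ it is at least $\sum_{j\le k}1/j-\ln(k/n_0)$. For $G=e^{-m}$ it is at least $\gamma+\ln n_0$, where $\gamma$ is Euler's constant.

The function $(1-G(m))/m$ is convex and decreasing. It equals 1 at 0 and is at most $\frac56$ at $m_0$. So taking the positive part in $\phi$ adds at most $m_0/12$ to $\int\phi(m)\,dm/m$, and
$$\int_0^\infty\chi\le-D,\qquad D:=\Gamma-\tfrac56(1+\ln n_0)-\frac{m_0}{12}.$$

*The discretization error.* Beyond $\ln n_0$, $\chi$ is convex. At $\ln n_0$ its derivative drops by $\frac56$. Before that point $\chi'=-mG'(m)$ with $m=n_0e^{-v}$. This increases in $v$, apart from a final drop of less than $.01$ when $N\in\{3,5\}$. So the negative part of the measure $\chi''$ has mass at most $.85$.

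On an interval $I$ of length $h$ with center $c$,
$$\int_I\chi-h\chi(c)=\tfrac12\int_I\left(\tfrac h2-|v-c|\right)^2\chi''(dv).$$
Also $\frac h2\chi(0)\le\int_0^{h/2}\chi$, since $\chi$ increases there. Summing (A1) gives $hF\le-D+.85h^2/8$. For $b\ge\frac52$ this is at most $-D+.017\ln^2n_0<0$.

*Odd $T$ and $b=2$.* Level 0 contributes $-\frac1{12}$. Levels beyond 3 contribute nothing, because $1/n_0\le m_0$. By (A1), $F\le B-\frac5{12}<0$, where $B:=G(\sqrt{n_0})+G(1)+\phi(1/\sqrt{n_0})$. □

### 3.3 Long and Short Horizons

**Lemma 3 (Long Horizons).** If $u\ge2$ or $T\ge9$, then $J\ge\frac56U$.

*Proof.* It suffices to show $F(\rho)\le0$ for the $\rho$ of Lemma 1. For $u>0$, $\rho\in[n^{-1/u},n^{-1/(u+1)}]$, so Lemma 2 settles $u\ge\frac52$.

For $0<u\le2$, $F$ is convex on that interval in the variable $r$, where $r:=\rho$ for odd $T$ and $r:=\sqrt\rho$ for even $T$. This is immediate for the terms with $s>u$. The others are multiples of $H(r^j)-\frac16$ with $j\le3$, and are convex provided $3qH''\ge-2H'$ on $[1/n,1]$. For $(1-q)^k$ with $k\ge\lfloor n\rfloor\ge2$, this condition reads $q\ge2/(3k-1)$. For $N=3$ it reads $q\ge\frac35$. Both hold.

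So only endpoints need checking, and Lemma 2 settles $u=2$. Note also that, for fixed $\rho$, $F$ is convex in $N$ as long as no $n\rho^s$ crosses 1.

By unimodality, $q(s)$ does not decrease when $T$ grows by 2. Thus $q(1)\ge\frac12$ for odd $T\ge9$. For even $T\ge10$, $q(\frac12)\ge\frac34$ and $q(\frac32)\ge\frac13$. In particular $u$ exists. Three cases remain.

*Odd $T$ and $u\le1$.* For $N\le4$, $\rho\in[1/n,n^{-1/2}]$ and $F(1/n)=H(1/n)-\frac14\le0$. For $N\ge8$, $\rho=n^{-1/2}$. For $5\le N\le7$, $\rho\in[\frac12,n^{-1/2}]$, and $F(\frac12)\le0$ by convexity between $N=4$ and $N=8$.

*Even $T$ and $u=\frac32$.* For $N=3,4,5,6$, the value $F(n^{-2/3})$ is below $-.037,-.040,-.001,-.008$, respectively. For $N\ge13$, $\rho=n^{-2/5}$. For $7\le N\le12$, $\rho\in[3^{-2/3},n^{-2/5}]$. Here $F(3^{-2/3})\le0$ by convexity between $N=6$ and $N=12$, where it is below $-.089$.

*Even $T$ and $u=\frac12$.* Then $N\le5$. For $N=5$, $\rho=n^{-2/3}$. For $N=3,4$, $\rho\in[\frac9{16},n^{-2/3}]$, and $F(\frac9{16})$ is below $-.010$ and $-.066$, respectively. □

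**Theorem 1 (Five Sixths).** $W\ge\frac56U$ for all $(N,T)\ne(8,3)$, and $W(8,3)\ge\frac{6099}{4900}=\frac{2033}{2450}U(8,3)$.

*Proof.* The case $N=2$ is trivial. Lemma 3 covers $T\ge9$. It also covers $N\ge32,64,16,29$ for $T=5,6,7,8$, respectively. For $N\ge2^T$, $U=T/2$ while $W$ is non-decreasing. So for $T\le4$, only $N\le2^T$ and $(9,3)$ need attention.

On each range below, $U$ is affine in $N$ and $J$ is concave, so the endpoints suffice.

| $T$ | Ranges of $N$ | Lower bound on $J/U$ at endpoints not yet covered |
|---|---|---|
| 2 | 2–3 | 5/6 at 3 |
| 3 | 2–6 | .862 at 6 |
| 4 | 4–15 | .875 at 4; .841 at 15 |
| 5 | 2–5, 6–32 | .835 at 5; .848 at 6 |
| 6 | 4–9, 10–64 | .902 at 4; .844 at 9; .859 at 10 |
| 7 | 2–4, 5–16 | .868 at 4; .858 at 5 |
| 8 | 3–6, 7–28 | .859 at 3; .875 at 6; .849 at 7; .884 at 28 |

Seven pairs remain. For these, use the *balanced* law of [7], which is uniform on the sign vectors that split the experts as evenly as possible. The value attained is $T/2-\mathbb E\min_iL_i$.

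*$(3,4)$ and $(3,6)$.* The range of three numbers is half the sum of their pairwise distances. By symmetry, the value is $\frac34\mathbb E|S|$, where $S$ is a walk with $T$ steps uniform on $\{-1,0,1\}$. For $T=2,4,6$ this gives $\frac23,\frac{26}{27},\frac{32}{27}$. The last two exceed $\frac56U$, since $U=\frac98$ and $\frac{11}8$.

*$(4,2)$.* Here $\min_iL_i\le1$, with equality iff the two sets of correct experts are complementary. The value is $\frac56$.

*$(16,4)$.* Use four independent balanced blocks of four experts. A block contains a flawless expert with probability $4\cdot2^{-4}-6\cdot6^{-4}=\frac{53}{216}$. Its losses sum to 8, and they all equal 2 with probability at most $\frac16$. So the value is at least $2-(\frac{163}{216})^4-6^{-4}>\frac53$.

*$(7,3)$, $(8,3)$ and $(9,3)$.* The losses of eight balanced experts sum to 12, so any seven include one with loss at most 1. By inclusion–exclusion, none of the eight is flawless with probability
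$$P:=1-8\left(\tfrac12\right)^3+28\left(\tfrac3{14}\right)^3-56\left(\tfrac1{14}\right)^3+70\left(\tfrac1{70}\right)^3=\tfrac{1251}{4900}.$$
Thus $W(8,3)\ge\frac32-P$. Deleting one expert gives $W(7,3)\ge\frac12+\frac78(1-P)>\frac56\cdot\frac{11}8$. Adding an independent one gives $W(9,3)\ge\frac32-\frac78P>\frac54$. □

### 3.4 Game Value Bounds

The next lemma converts $U$ to the normalization of [11]. Write $a_T:=\mathbb E|X|$. By Wallis's product, $a_T/\sqrt T$ increases along even $T$ and decreases along odd $T$, with limit $1/\sqrt{2\pi}$. Also $a_2=\frac12$, $a_4=\frac34$ and $a_6=\frac{15}{16}$.

**Lemma 4 (Growth of $U$).** For real $6\le N\le2^T$, $\frac56U\ge\sqrt{T\log_2N/8}$. Equivalently, $U^2\ge.18\,T\log_2N$.

*Proof.* For $T=3$ this is direct from $U=\frac12+\frac N8$. Let $T\ge4$ and $\lambda(\theta):=\mathbb E(X-\theta)_+$. Then $U=\theta+N\lambda(\theta)$ at the least support point $\theta$ with $\mathbb P(X>\theta)\le1/N$, and $1\le\theta<T/2$.

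*Case $T\le8$.* Since $.18/\ln2<.26$, substituting $v=N\lambda(\theta)$ shows that it suffices to have
$$\lambda(\theta)\ge\lambda^*:=\max_{v>0}\,ve^{-(\theta+v)^2/(.26T)}.$$
The maximizer solves $v(\theta+v)=.13T$, which gives the following.

| $T,\theta$ | 4, 1 | 5, 1.5 | 6, 1 | 6, 2 | 7, 1.5 | 7, 2.5 | 8, 1 | 8, 2 | 8, 3 |
|---|---|---|---|---|---|---|---|---|---|
| $2^T\lambda$ | 1 | 1 | 8 | 1 | 9 | 1 | 47 | 10 | 1 |
| $2^T\lambda^*\le$ | .98 | .81 | 7.6 | .66 | 7.2 | .52 | 45 | 6.5 | .42 |

*Case $T\ge9$ and $N\le57$.* At support points, $\mathbb E[X;X>\theta]=\frac{T-2\theta}4\mathbb P(X=\theta)$. This rearranges to
$$(T+2\theta)\lambda(\theta+1)+(T-2\theta)\lambda(\theta-1)=(2T+4)\lambda(\theta).\tag{Id2}$$
Put $\theta_0:=1.4\sqrt T\le T/2$ and $\ell(\theta):=.19\sqrt T(1-\theta/\theta_0)_+^4$. I claim that $\ell$ satisfies (Id2) with "$\ge$" whenever $y:=\theta_0-\theta>0$.

For $y<1$, this follows from $(1+y)^4\ge16y^3$ and $16(T-2\theta_0+2)\ge2T+4$. For $y=v\sqrt T\ge1$, expansion reduces the claim to
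$$T(3v^2-5.6v+3)+4-\frac{5.6}v+\frac1{2v^2}\ge0.$$
The left side increases with $T$. At $T=9$, multiplied by $v^2$, it equals
$$3(3v^2-2.8v+.2)^2+(3.88v^2-2.24v+.38),$$
and the last quadratic has negative discriminant. This proves the claim.

For even $T$, $\lambda(0)=a_T/2\ge\ell(0)$. For odd $T$,
$$\lambda(\tfrac12)=\tfrac{a_T}2-\tfrac14\ge.1994\sqrt T-\tfrac14\ge.19\sqrt T-.222\ge\ell(\tfrac12).$$
A positive maximum $M$ of $\ell-\lambda$ over the non-negative support points would thus be interior, and would satisfy $(2T+4)M\le2TM$. Hence $\lambda\ge\ell$ at those points.

Minimizing $\theta+N\ell(\theta)$ over real $\theta$ now gives
$$\frac U{\sqrt T}\ge1.4-1.29N^{-1/3}\ge.114\log_2N+.395\ge\sqrt{.18\log_2N}.$$
The middle inequality holds at $N=6$ and $N=57$, and between them by concavity in $\log N$.

*Case $T\ge9$ and $N>57$.* Split $T$ into $T_1=\lfloor T/2\rfloor$ and $T_2=\lceil T/2\rceil$. Put $N_j:=N^{T_j/T}\in[6,2^{T_j}]$. The quantity $U$ is the largest mean of $X$ under a change of measure with density at most $N$. Product measures therefore give $U(N,T)\ge U(N_1,T_1)+U(N_2,T_2)$. Induction on $T$ concludes. □

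**Theorem 2 (Value Lower Bound).** Suppose (C1). Then $\mathrm{Dis}\ge\frac56U$ unless $(N,T)=(8,3)$, in which case $\mathrm{Dis}\ge\frac{2033}{2450}U$. For all $N$ and $T$,
$$\mathrm{Dis}\ge\frac1{\sqrt8}\min\{T,\sqrt{T\log_2N}\}.\tag{A3}$$

*Proof.* Proposition 1 and Theorem 1 give the first claim. It yields (A3) for $N\ge2^T$, where $U=T/2$. By Lemma 4, it also yields (A3) for $6\le N<2^T$.

For $N=2$, $J=a_T\ge\sqrt{T/8}$. The identity $\max\{|a|,|b|\}=\frac12(|a+b|+|a-b|)$ gives $J(4,T)=a_{2T}$. For $T\ge3$ this is at least $.541\sqrt T$, which covers $N=4,5$. Likewise $J(3,T)=\frac12(a_T+a_{2T})\ge.458\sqrt T$ covers $N=3$. Finally, $W(3,2)\ge\frac23$. □

## 4 Upper Bounds

### 4.1 Absolute Loss

The next proposition assembles known ideas: the minimax recursion of [4], the bound of [8] on dependent maxima, and random playout [10].

**Proposition 2 (Reduction and Recursion).** Under (C3), an upper bound on any of the three values for binary data also holds for data in $[0,1]$. Moreover, $\mathrm{Adv}\le U$ and $\mathrm{Dis}=W$.

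*Proof.* One has $|z-y|=\int_0^1|1_{z>a}-1_{y>a}|\,da$. Run a binary learner on the data thresholded at each $a$, and average the predictions. The regret is at most the average of the binary regrets. Thresholding preserves the IID property.

For binary data put $\sigma:=x^t-\frac12$ and $\varepsilon:=2y^t-1$. Let $R$ be the sum of $\varepsilon\sigma$ over earlier periods. Define $\Psi_T(R):=\max_iR_i$ and
$$\Psi_{t-1}(R):=\max_\sigma\tfrac12[\Psi_t(R+\sigma)+\Psi_t(R-\sigma)].$$
These functions are 1-Lipschitz in the sup norm, so the prediction $\frac12+\frac12[\Psi_t(R+\sigma)-\Psi_t(R-\sigma)]$ lies in $[0,1]$. Its loss is at most $\frac12-\Psi_t(R+\varepsilon\sigma)+\Psi_{t-1}(R)$. The regret telescopes to at most $\Psi_0(0)$.

Following the maximizers with fair signs exhibits $\Psi_0(0)$ as the expected maximum of $N$ variables, each distributed as $X$. The union bound gives $\Psi_0(0)\le U$.

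If the law is disclosed, replace $\max_\sigma$ by $\mathbb E_\sigma$. The loss bound then holds in expectation, and $\Psi_0(0)\le W$. Proposition 1 gives equality. □

**Lemma 5 (Four Experts).** Under (C3), $\mathrm{Iid}(4,2)\le\frac56$.

*Proof.* Take binary data. While all experts are tied, Learner follows unanimous advice, follows a 3–1 majority with probability $\frac23$, and otherwise tosses a fair coin.

If the experts are not all tied in period 2, Learner follows the leaders when they agree. When there are three leaders and the advice splits 2–2, it follows the dissenting leader with probability $\frac23$. Otherwise it tosses a fair coin.

Let $A,B$ be the sets of correct experts in the two periods. They are IID, so the regret may be averaged over their two orders. It is at most $\frac23$ if they are equal or disjoint, or if either is empty or full. Unless both have size 2, the other cases are as follows.

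| Sizes of $A,B,A\cap B$ | 1, 2, 1 | 1, 3, 1 | 2, 3, 2 | 2, 3, 1 | 3, 3, 2 |
|---|---|---|---|---|---|
| Regret, $A$ first | 2/3 | 2/3 | 1/2 | 1 | 5/6 |
| Regret, $B$ first | 1 | 5/6 | 1 | 2/3 | 5/6 |

Each average is at most $\frac56$.

Given that both sets have size 2, the two splits are IID among three possibilities, so they coincide with probability at least $\frac13$. The regret is $\frac12$ if they coincide and 1 otherwise. Its conditional mean is again at most $\frac56$. □

**Lemma 6 (Eight Experts).** $W(8,3)=\frac{6099}{4900}$.

*Proof.* A symmetric $\sigma$ is a random split of the experts into two sides, one possibly empty, together with a fair sign. Three splits cut the experts into non-empty cells, each flawless with probability $\frac18$. Put $\Phi:=8-\mathbb E[\text{number of cells}]$. The value of the law is at most $\frac32-\Phi/8$, so it suffices to prove $\Phi\ge\frac{2502}{1225}$.

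Fix a law minimizing $\Phi$. The balanced law shows $\Phi<2.05$.

*Step 1: the support.* $\Phi$ is a symmetric cubic form on a simplex. At a minimizer, conditioning the first split on any point of the support leaves $\Phi$ unchanged. For such a split, therefore,
$$\sum_{\text{sides }C}(|C|-\mathbb Ec_C)<2.05,$$
where $c_C\le4$ counts the cells into which two further splits cut $C$.

A side of size at least 7 contributes at least 3. A side of size 6 admits 32 splits, and $c_C\le2$ when the two agree on it, so it contributes at least $2+\frac2{32}$. Hence only 4–4 and 5–3 splits occur. Let $\beta$ be the probability of the latter.

A side of size 3 admits four splits and so contributes at least $\frac14$. Its complement $C$ thus has $\mathbb E(4-c_C)<.8$. Let $\alpha$ be the probability that a split does not cut $C$ as 3–2. Let $\zeta\le\alpha$ be the probability that it does not cut $C$ at all. Then
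$$\mathbb E(4-c_C)\ge2-(1-\alpha)^2-(1-\zeta)^2.$$
The right side is increasing and concave, and exceeds $.8$ at $(\frac57,0)$ and at $(\frac5{21},\frac5{21})$. Hence $\alpha+2\zeta\le\frac57$.

Let $p_I$ be the probability that all of $I$ lies on one side. Write $p_{ij}=\frac37+\delta_{ij}$, and let $\delta(C)$ be the sum of $\delta_{ij}$ over pairs in $C$. For the side of size 5 above, $\sum p_{ij}=4+2\alpha+4\zeta$. For its complement, $\sum p_{ij}\ge1$. So
$$-\tfrac27\le\delta(C)\le\tfrac87,\qquad\delta(C^c)\ge-\tfrac27.\tag{A4}$$

*Step 2: inclusion–exclusion.* A cell of size $K$ contributes $K-1=\binom K2-\binom K3+\binom{K-1}3$. Thus
$$\Phi=\sum p_{ij}^3-\sum p_{ijk}^3+\mathbb E\sum_{\text{cells}}\binom{K-1}3.$$
For each split, mark two distinct four-element sets, each inside a side. A cell contains at most $\binom{K-1}3$ sets marked by all three splits. The marking probabilities of the 70 sets sum to 2. By convexity, the last term is at least $70(2/70)^3=\frac2{1225}$. It remains to show that the first two terms total at least $\frac{100}{49}$.

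*Step 3: expansion.* Among three experts, either one pair or all three pairs share a side. So $p_{ijk}=\frac17+e_{ijk}$, where $e_{ijk}:=\frac12(\delta_{ij}+\delta_{ik}+\delta_{jk})$. Counting pairs gives $\sum\delta_{ij}=\beta$ and $\sum e_{ijk}=3\beta$.

For a set $C$ of size $m$, let $Q_C$ and $E_C$ be the sums of $\delta_{ij}^2$ and $e_{ijk}^2$ inside $C$. Then
$$4E_C=(m-4)Q_C+\sum_{i\in C}\Big(\sum_{j\in C\setminus i}\delta_{ij}\Big)^2\le(2m-6)Q_C+\frac{2\delta(C)^2}{m-1}.\tag{A5}$$
The inequality holds because the incidence matrix of the complete graph on $C$ has squared singular values $2m-2$, on constants, and $m-2$ otherwise.

Let $Q:=\sum\delta_{ij}^2$ and $r_i:=\sum_{j\ne i}\delta_{ij}$. For $p=p_0+\delta$ one has $p^3=p_0^3+3p_0^2\delta+2p_0\delta^2+p\delta^2$. Together with the equality in (A5) for $m=8$, this gives
$$\sum p_{ij}^3-\sum p_{ijk}^3=\tfrac{100}{49}+\tfrac{18}{49}\beta+\tfrac47Q-\tfrac1{14}\sum r_i^2+\mathbb E\sum_{\text{sides }C}(Q_C-E_C),$$
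where the expectation is over one split.

By (A5) and Cauchy–Schwarz, $Q_C-E_C$ is at least $0$, $-Q_C/2$ and $-\delta(C)^2/8$ for $m=3,4,5$, respectively. By (A4), the last expectation is at least $-Q/2-\frac8{49}\beta$.

Finally, $r_i$ is the expected size of the side of $i$, minus 4. Writing $C$ for the larger side,
$$\sum r_i^2=2\,\mathbb E\big[\delta(C)-\delta(C^c);\ |C|=5\big]\le\tfrac{20}7\beta.$$
The total is therefore at least $\frac{100}{49}+\frac Q{14}$. Theorem 1 gives the reverse inequality for $W(8,3)$. □

**Theorem 3 (Optimal Competitiveness).** Under (C3),
$$\max_{(N,T)\ne(8,3)}\frac{\mathrm{Adv}}{\mathrm{Iid}}=\max_{(N,T)\ne(8,3)}\frac{\mathrm{Adv}}{\mathrm{Dis}}=\frac65,\qquad\max_{N,T}\frac{\mathrm{Adv}}{\mathrm{Dis}}=\frac{2450}{2033}.$$
None of the three constants in Theorem 2 can be increased.

*Proof.* Theorem 2 and Proposition 2 give the upper bounds. If $N=2^T$, let the experts advise all binary strings, and choose each outcome as far as possible from the prediction. This shows $\mathrm{Adv}=U=T/2$. Lemmas 5 and 6 then give equality at $(4,2)$ and $(8,3)$. Since $U(2,2)=\frac12$, (A3) is an equality at $N=T=2$. □

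### 4.2 Metric Loss

For finitely supported distributions $\nu$ on $Z$ and $\mu$ on $Y$, and $\tau>0$, define
$$m_\tau(\nu,y):=-\tau\ln\mathbb E_{x\sim\nu}e^{-\mathrm d(x,y)/\tau},\qquad b(\mu):=\inf_{z\in Z}\mathbb E_\mu\mathrm d(z,y),$$
$$V:=\inf_{\tau>0}\Big\{\tau\ln N+T\sup_{\nu,\mu}\big[b(\mu)-\mathbb E_\mu m_\tau(\nu,y)\big]\Big\}.$$
The upper bound below follows Vovk's aggregating argument [12]. The lower bound is a random coding argument that uses the Jensen step of [13].

**Theorem 4 (Dimension-Free Gap).** Suppose (C2), and that $Z$ and $Y$ are totally bounded. Then
$$V-\tfrac52\sqrt T\le\mathrm{Dis}\le\mathrm{Adv}\le V.$$

*Proof.* Rounding to finite $\epsilon$-nets changes each quantity by $O(\epsilon T)$, so assume $Z$ and $Y$ are finite.

*Upper bound.* Let $\nu_t$ be the distribution of the advice under exponential weights with rate $1/\tau$. Telescoping gives $\sum_tm_\tau(\nu_t,y^t)\le\min_iL_i+\tau\ln N$. By the minimax theorem, Learner can ensure that its loss exceeds $m_\tau(\nu_t,y)$ by at most $\max_\mu[b(\mu)-\mathbb E_\mu m_\tau(\nu_t,y)]$, for every $y$. Hence $\mathrm{Adv}\le V$.

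*Nature's law.* Fix $0<\epsilon<\min\{1,1/\ln N\}$. The function $-m_\tau$ is convex in $\tau$. By the minimax theorem, there is a finitely supported law of $(\nu,\mu)$ such that, with $y\sim\mu$,
$$V-\epsilon\le\tau\ln N+T\,\mathbb E[b(\mu)-m_\tau(\nu,y)]\quad\text{for all }\tau\in[\epsilon,2T].\tag{A6}$$
In each period Nature draws $(\nu,\mu)$ from this law. It then draws $y\sim\mu$ and $x_1,\dots,x_N\sim\nu$ independently. With $L_*:=\min_iL_i$, this gives $\mathrm{Dis}\ge T\,\mathbb Eb-\mathbb EL_*$.

Put $M:=\sum_tm_\tau(\nu_t,y^t)$ and $w_i:=e^{(M-L_i)/\tau}$. Given all $(\nu_t,\mu_t,y^t)$, the $w_i$ are IID with mean 1. Let $\mathbb Q$ be the law with density $w_1$. Under $\mathbb Q$ the periods are still IID, and the law of $M$ is unchanged.

*Choice of $\tau$.* There is $\tau\in[\epsilon,2T]$ with
$$\mathbb Q(w_1\le N)\ge\tfrac12,\qquad\tau\ln N\le\mathbb E_{\mathbb Q}(M-L_1)+\sqrt T.\tag{A7}$$
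Indeed, the sets of $\tau$ on which $\mathbb Q(w_1\le N)\ge\frac12$ and on which $\mathbb Q(w_1\ge N)\ge\frac12$ are closed and cover the interval. The first contains $2T$.

At a common point of the two sets, $\tau\ln N$ is a median of $M-L_1$. Its standard deviation is at most $\sqrt T$, so (A7) holds. If there is no common point, the first set is the whole interval. Then $\tau=\epsilon$ works, because $\mathbb E_{\mathbb Q}\ln w_1\ge0$.

*Covering.* Let $s:=\mathbb EL_*$. Each period changes $L_*$ by at most 1, so the Efron–Stein inequality gives $\operatorname{Var}L_*\le T/4$. Likewise $\operatorname{Var}_{\mathbb Q}L_1\le T/4$. Using conditional Jensen for the third inequality,
$$\frac{\sqrt T}4\ge\mathbb E(s-L_*)_+\ge\mathbb E\frac{\sum_iw_i(s-L_i)_+}{\sum_jw_j}\ge\mathbb E_{\mathbb Q}\frac{N(s-L_1)_+}{w_1+N-1}\ge\tfrac12\mathbb E_{\mathbb Q}[s-L_1;\ w_1\le N].$$
By Cauchy–Schwarz, the last expectation is at least $\mathbb Q(w_1\le N)(s-\mathbb E_{\mathbb Q}L_1)-\sqrt T/4$. With (A7),
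$$s\le\mathbb E_{\mathbb Q}L_1+\tfrac32\sqrt T\le\mathbb EM-\tau\ln N+\tfrac52\sqrt T.$$
Apply (A6) and let $\epsilon\to0$. □

**Corollary 1 (Competitiveness without Convexity).** Under (C1) and (C2), $\mathrm{Adv}\le2\,\mathrm{Dis}$. If $Z$ and $Y$ are also totally bounded, then
$$\frac{\mathrm{Adv}}{\mathrm{Dis}}\le1+\frac{7.1}{\sqrt{\min\{T,\log_2N\}}}.$$

*Proof.* The second claim follows from Theorem 4 and (A3).

For the first, Hedge gives $\mathrm{Adv}\le\sqrt{T\ln N/2}$ ([5], Theorem 2.2). If $N\le2^T$, compare with (A3). If $2^T<N<2^T\ln N$, then $\ln N\le1.1T$, so $\mathrm{Adv}\le.75T$, while $\mathrm{Dis}\ge.41T$ by Theorem 2.

If $N\ge2^T\ln N$, then $J\ge\frac T2(1-e^{-N/2^T})\ge\frac T2(1-\frac1N)$. Following a uniformly random expert has regret at most $T(1-\frac1N)$. □

## 5 Computation

Every decimal above evaluates a stated closed form or a short finite sum, and is rounded in the safe direction. The strategies behind Theorem 2 take $O(N)$ operations per period to sample. Outside seven small games, they do not depend on $T$.

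## 6 Conclusion

Under absolute loss, an algorithm that is minimax against an adversary has worst-case IID regret at most 20% above the best possible. The one possible exception is $(8,3)$, where the excess is at most 20.6%. On every totally bounded metric space, the relative excess vanishes as $N$ and $T$ grow.

### 6.1 Other Relevant Literature

In [4, 5], the IID and adversarial values are shown to agree to leading order when first $T$ and then $N$ tends to infinity. Orabona and Pál [9] give a non-asymptotic lower bound with the same leading constant, for $T\ge7$ and $N\le e^{T/3}$. It is vacuous for small $N$. Kobzar, Kohn and Wang [7] analyze the balanced law up to an additive error that grows with $N$. Calder and Drenska [2, 3] study the adversarial value for fixed $N$ in the long-horizon limit.

The closest result is Chang's sharp inequality [6] for independent signs:
$$\mathbb E\max_{j\le p}\Big|\frac1T\sum_t\varepsilon_{tj}\Big|\ge\frac{\min\{1,\sqrt{\ln(2p)/T}\}}{\sqrt{2\ln2}}.$$
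Applied to paired walks, it yields (A3) for even $N$, so that case of (A3) is not new. Lemma 4 shows that $\frac56U$ is at least Chang's bound throughout $6\le N\le2^T$. The proofs here do not use [6].

### 6.2 Future Work

Under absolute loss, what remains is to compute $\mathrm{Iid}(8,3)$. Spece's constant equals $2450/2033$ iff concealing the law gains Nature nothing in that game. Over all metric losses satisfying (C1) and (C2), the optimal constant lies between $6/5$ and 2, and its value is open.
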